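\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Short Convergence Proof of the Trust Region Algorithm for Stochastic Minimax Problems with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Gao, Liu and Luo solve nonconvex--strongly concave minimax problems with decision-dependent distributions by combining a trust region method with local linear regression. Their main theorem states that, almost surely, the radii are square summable and the gradient of the primal function tends to zero. We give a short, self-contained proof. One inequality shows that the radii are square summable in expectation. This forces the gradient to vanish along the rejected steps, and a geometric series shows that every iterate is close to the next iterate at which a step is rejected. The only outside results used are Hoeffding's inequality and Danskin's theorem. It follows that all accumulation points are stationary. An example shows that the theorem's phrase ``converges to the stationary point'' cannot be taken to mean that a stationary limit exists.

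\section{Introduction}

Prices, credit scores and forecasts change the behavior of the people they concern, so the data seen by a decision maker may depend on the decision \cite{Perdomo}. Wood and Dall'Anese \cite{Wood} bring this effect into minimax optimization. We consider the stochastic minimax problem with decision-dependent distributions (SMDD)
\begin{equation}\label{eq:smdd}
\min_{x\in\R^n}\max_{y\in\cY}\ \cL(x,y)\coloneqq\E\big[l(x,y,\psi(x)+\tilde\epsilon)\big],
\end{equation}
where $\cY\subset\R^m$, the loss $l$ is known, and the regression function $\psi:\R^n\to\R^d$ and the noise $\tilde\epsilon$ are seen only through samples of $\omega=\psi(x)+\tilde\epsilon$. The goal is a stationary point of the primal function $\Phi(x)\coloneqq\max_{y\in\cY}\cL(x,y)$.

Gao, Liu and Luo \cite{GLL} propose a trust region (TR) algorithm for \eqref{eq:smdd}, extending the method of Liu, Li and Sen \cite{CLEO}. Their proof of convergence \cite[Theorem~1]{GLL} follows Bandeira et al.\ \cite{BSV} and Chen et al.\ \cite{CMS} and has four stages. A potential function is analyzed in eight cases, according to the size of the gradient and the accuracy of the model and of the value estimates. A comparison with a random walk gives $\liminf\|\nabla\Phi(x_k)\|=0$. The radii are then shown to be summable over the iterations with large gradient, and an upcrossing argument gives the limit. For four of the eight cases and for the two middle stages the authors refer to \cite{CMS}.

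Later work on related methods takes similar or more costly routes. Dzahini et al.\ \cite[Section~5.4]{DSC} pass from the lower limit to the limit in the same way. Shashaani et al.\ \cite{SCD}, continuing \cite{ASTRO}, reduce the analysis to the deterministic one by the Borel--Cantelli lemma, but inflate the sample sizes by a factor that tends to infinity. Du et al.\ \cite{Du} obtain high-probability complexity bounds for a different trust region method for decision-dependent minimization.

The work closest to our proof is that of Rinaldi, Vicente and Zeffiro \cite{RVZ} on nonsmooth derivative-free methods. The authors weight the potential of \cite{CMS} so that accepted and rejected steps can be treated together, and use the resulting summability to control the errors at rejected steps \cite[Theorem~3.1 and Lemma~3.2]{RVZ}. They conclude that certain limit points are Clarke stationary. We borrow both ideas. Bounding the gradient at rejected steps is classical in direct search \cite{KLT}, and summing radii geometrically over a run of iterations is familiar from deterministic analyses, see for instance \cite[Section~3]{RB}.

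Two observations turn these ideas into a short proof of \cite[Theorem~1]{GLL}. First, small radii grow by a fixed factor at every accepted step, so a run of accepted steps has total length at most a constant times its final radius. This replaces the last three stages above by one inequality. Second, the intercept of the regression cancels from the model, and the sampling error is needed only at the center of the trust region. Hence no uniform limit theorem and no a priori bound on the regression coefficients are required. We use no lemma of \cite{GLL}, \cite{CLEO} or \cite{CMS}.

Section~\ref{sec:alg} recalls the algorithm and the assumptions and proves two standard lemmas. Section~\ref{sec:conv} proves the theorem and compares it with the statement in \cite{GLL}.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\cB(x,\delta)$ for the closed ball, $\nabla_i l$ for the gradient of $l$ in its $i$-th block, and $t_+=\max\{t,0\}$. A \emph{problem constant} is a positive number that depends only on the dimensions, the constants in Assumptions~\ref{a2}--\ref{a4}, and the numbers $\delta_{\max}$ and $\lambda$ of Section~\ref{sec:alg}. The letter $C\ge1$ denotes a problem constant that may change from line to line.

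\section{TR Algorithm}\label{sec:alg}

We first describe the local model. Given data $\{(x^i,\omega^i)\}_{i=1}^{N_k}$, let $x\mapsto A_kx+b_k$ be a least squares fit, with residuals $e^i=\omega^i-A_kx^i-b_k$. The model of \cite{GLL} averages $l$ over the scenarios $A_kx+b_k+e^i$. The intercept cancels, leaving
\begin{equation}\label{eq:model}
\cL^k(x,y)=\frac1{N_k}\sum_{i=1}^{N_k}l\big(x,y,\omega^i+A_k(x-x^i)\big).
\end{equation}
We denote the maximizer of $\cL^k(x,\cdot)$ over $\cY$ by $y^k(x)$. For a sample $S$ drawn at a single point $x$, we denote the maximizer of $\frac1{|S|}\sum_{\omega\in S}l(x,\cdot,\omega)$ by $y^S(x)$. The algorithm works with inexact versions $\tilde y^k(x),\tilde y^S(x)\in\cY$.

\begin{algorithm}[H]
\caption{TR algorithm of \cite{GLL}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\R^n$, $0<\delta_0<\delta_{\max}$, $\gamma>1$, $\eta_1\in(0,1)$, $\eta_2>0$, $\kappa_{dcp}>0$.
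\FOR{$k=0,1,2,\dots$}
\STATE Draw $u^1,\dots,u^{N_k}$ independently and uniformly from $\cB(0,1)$. Observe $\omega^i=\psi(x^i)+\epsilon^i$ at $x^i=x_k+\delta_ku^i$. Form \eqref{eq:model} and $g_k\coloneqq\nabla_x\cL^k(x_k,\tilde y^k(x_k))$.
\STATE Find $s_k$ with $\|s_k\|\le\delta_k$ and
\begin{equation}\label{eq:descent}
p_k\coloneqq\cL^k(x_k,\tilde y^k(x_k))-\cL^k(x_k+s_k,\tilde y^k(x_k+s_k))\ge\kappa_{dcp}\|g_k\|\min\{\delta_k,1\}.
\end{equation}
\STATE At each of $x=x_k$ and $x=x_k+s_k$, draw a sample $S$ with $|S|\ge M_k$ and compute $\frac1{|S|}\sum_{\omega\in S}l(x,\tilde y^S(x),\omega)$. Call the results $v_k$ and $v_{k+1/2}$, and put $\hat a_k\coloneqq v_k-v_{k+1/2}$.
\IF{$\hat a_k\ge\eta_1p_k$ and $\|g_k\|\ge\eta_2\delta_k$}
\STATE $x_{k+1}=x_k+s_k$, \ $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$ \quad (successful iteration)
\ELSE
\STATE $x_{k+1}=x_k$, \ $\delta_{k+1}=\delta_k/\gamma$ \quad (unsuccessful iteration)
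\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every observation uses a fresh copy of $\tilde\epsilon$, and the size of a sample is fixed before it is drawn. The history before iteration $k$ is denoted by $\cF_{k-1}$, and it determines $x_k,\delta_k,N_k,M_k$. The numbers $p_k$ and $\hat a_k$ are the predicted and estimated values of the actual reduction
\[
a_k\coloneqq\Phi(x_k)-\Phi(x_k+s_k).
\]
As in \cite{GLL}, the accuracy of the inner maximizations is governed by constants $\kappa_{ef},\epsilon_F>0$:
\begin{equation}\label{eq:inexact}
L_1\|\tilde y^k(x)-y^k(x)\|\le\kappa_{ef}\delta_k^2,\qquad
L_1\|\tilde y^S(x)-y^S(x)\|\le\tfrac13\epsilon_F\delta_k^2,\qquad x\in\{x_k,x_k+s_k\},
\end{equation}
where $L_1$ is the Lipschitz constant of $l$.

Let $\bar u$ be the mean of the $u^i$ and let $Q=\frac1{N_k}\sum_i(u^i-\bar u)(u^i-\bar u)^\top$. The analysis in \cite{GLL} takes the points to be strongly $\Lambda$-poised. To cover that setting as well, we allow the uniform points to be replaced by any points of $\cB(0,1)$, chosen before the noise, such that $Q\succeq\lambda I$ for a fixed $\lambda>0$.\footnote{For a strongly $\Lambda$-poised set \cite[Chapter~4]{CSV}, each $u\in\cB(0,1)$ is an affine combination $\sum_ic_iu^i$ with $\|c\|\le(n+1)\Lambda/\sqrt{N_k}$. Given a unit vector $w$, choose $u=\pm w$ with $|w^\top(u-\bar u)|\ge1$. The Cauchy--Schwarz inequality gives $w^\top Qw\ge((n+1)\Lambda)^{-2}$.} For uniform points we put $\lambda=1/(2n+4)$ and assume nothing about $Q$.

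The assumptions are those of \cite{GLL}, except that second derivatives of $\psi$ are not needed. Since the maxima over $\cY$ are attained there, nothing is lost by taking $\cY$ closed.

\begin{ass}\label{a1}
$\inf\Phi>-\infty$.
\end{ass}
\begin{ass}\label{a2}
$\E[\tilde\epsilon]=0$ and $\|\tilde\epsilon\|\le R$, and the law of $\tilde\epsilon$ does not depend on $(x,y)$.
\end{ass}
\begin{ass}\label{a3}
The maps $l,\nabla l,\psi,\nabla\psi$ have Lipschitz constants $L_1,\ell_1,L_0,\ell_0$, respectively. The set $\cY$ is convex and compact, with diameter $D$.
\end{ass}
\begin{ass}\label{a4}
For all $x$ and $\omega$, the function $l(x,\cdot,\omega)$ is $\mu$-strongly concave on $\cY$.
\end{ass}

These assumptions are in force from now on, and $y^*(x)$ denotes the maximizer of $\cL(x,\cdot)$. The first lemma is standard, compare \cite[Lemma~4.3]{LJJ}.

\begin{lem}\label{lem:smooth}
{\rm(i)} Let the differentiable functions $f,h$ attain their maxima over $\cY$ at $y_f,y_h$, and let $h$ be $\mu$-strongly concave. Then $\mu\|y_h-y_f\|\le\|\nabla h(y_f)-\nabla f(y_f)\|$.

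{\rm(ii)} We have $\nabla\Phi(x)=\nabla_x\cL(x,y^*(x))$, and $\cL,\nabla\cL,\Phi,\nabla\Phi$ are $L$-Lipschitz for a problem constant $L$. The same $L$ serves for every noise law on $\cB(0,R)$, centered or not.
\end{lem}
\begin{proof}
Strong concavity and the two optimality conditions give
\[
\mu\|y_h-y_f\|^2\le\langle\nabla h(y_f)-\nabla h(y_h),y_h-y_f\rangle\le\langle\nabla h(y_f)-\nabla f(y_f),y_h-y_f\rangle,
\]
which proves (i). The gradient of $(x,y)\mapsto l(x,y,\psi(x)+\epsilon)$ is $(\nabla_1l+\nabla\psi(x)^\top\nabla_3l,\ \nabla_2l)$. All factors are bounded and Lipschitz, uniformly in $\epsilon$, so $\nabla\cL$ is bounded and Lipschitz. By (i), $y^*$ is Lipschitz. Danskin's theorem \cite{Danskin} states that $\nabla\Phi(x)$ exists and equals $\nabla_x\cL(x,y^*(x))$ if $\cY$ is compact, $\cL$ and $\nabla_x\cL$ are continuous, and the maximizer is unique. Hence $\nabla\Phi$ is bounded and Lipschitz too.
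\end{proof}

We call a random variable $Z\ge0$ \emph{$N$-small} if, for some problem constant $C$,
\begin{equation}\label{eq:small}
\mathbb P(Z>t)\le C\exp(-Nt^2/C)\qquad\text{for all }t>0.
\end{equation}
This property is preserved by adding two such variables and by multiplying by a problem constant. Hoeffding's inequality \cite{Hoeffding} states that the average of $N$ independent centered variables in $[-b,b]$ exceeds $t$ in absolute value with probability at most $2\exp(-Nt^2/(2b^2))$. Applied to each coordinate, it shows that the average of $N$ independent centered vectors or matrices, bounded by a problem constant, has $N$-small norm. Integrating \eqref{eq:small} gives
\begin{equation}\label{eq:moments}
\E[Z^2]\le\frac{C^2}N,\qquad
\E[(Z-t)_+]\le\int_t^\infty\frac zt\,\mathbb P(Z>z)\,dz\le\frac{C^2}{2Nt}\exp(-Nt^2/C).
\end{equation}

\begin{lem}\label{lem:saa}
Define $\bar\cL,\bar\Phi,\bar y$ in the same way as $\cL,\Phi,y^*$, using the empirical law of $N$ independent copies of $\tilde\epsilon$. For each fixed $x$, the variable $|\bar\Phi(x)-\Phi(x)|+\|\nabla\bar\Phi(x)-\nabla\Phi(x)\|$ is $N$-small.
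\end{lem}
\begin{proof}
Let $Z$ be the value of $|\bar\cL-\cL|+\|\nabla\bar\cL-\nabla\cL\|$ at the nonrandom point $(x,y^*(x))$. Both differences are averages of independent centered terms, bounded by $2L_1R$ and $2L_1(1+L_0)$, so $Z$ is $N$-small. Lemma~\ref{lem:smooth}(i) gives $\|\bar y(x)-y^*(x)\|\le Z/\mu$. By Lemma~\ref{lem:smooth}(ii), the variable in question is at most $(1+2L/\mu)Z$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

Two propositions bound the errors of the model and of the value estimates. A lemma then records what each outcome of the acceptance test says about $\Phi$, and the theorem follows. We assume \eqref{eq:inexact} throughout, and \eqref{eq:small} and \eqref{eq:moments} are understood conditionally on $\cF_{k-1}$. Put
\[
\bar\delta\coloneqq\max\{\delta_{\max},1\},\qquad\sigma_k\coloneqq\delta_k\min\{\delta_k,1\},\qquad\text{so that}\quad\delta_k^2/\bar\delta\le\sigma_k\le\delta_k^2 .
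\]

\begin{prop}\label{prop:model}
There are a problem constant $\kappa_0\ge\bar\delta$ and $N_k$-small variables $\xi_k$ such that, whenever $\xi_k<\delta_k^2+L\delta_k$,

{\rm(i)} $|p_k-a_k|\le(\kappa_{ef}+\kappa_0)\sigma_k+\xi_k$;

{\rm(ii)} $\delta_k\|g_k-\nabla\Phi(x_k)\|\le\kappa_0(1+\kappa_{ef})\delta_k^2+\xi_k$.
\end{prop}
\begin{proof}
Write $x,\delta,N,A$ for $x_k,\delta_k,N_k,A_k$. As in \cite{GLL}, we compare the model with the functions $\bar\cL,\bar\Phi,\bar y$ built from the unobserved noises $\epsilon^1,\dots,\epsilon^N$. Let $\chi$ be the indicator of the event that $Q\succeq\lambda I$ fails, and let
\[
W=\frac1N\sum_i\epsilon^i(u^i-\bar u)^\top,\qquad\tau=\|\nabla\bar\Phi(x)-\nabla\Phi(x)\|.
\]
Conditioning on the $u^i$ shows that $\|W\|$ is $N$-small, and $\tau$ is $N$-small by Lemma~\ref{lem:saa}. So is $\chi$: it can be nonzero only for uniform points, for which $\E[u^i]=0$, $\E[u^iu^{i\top}]=2\lambda I$ and
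\[
\lambda\chi\le\|Q-2\lambda I\|\le\Big\|\frac1N\sum_iu^iu^{i\top}-2\lambda I\Big\|+\|\bar u\|.
\]
We take $\xi_k=C'(\chi+\|W\|+\tau)$ with a large problem constant $C'\ge\delta_{\max}^2+L\delta_{\max}$. Then $\xi_k<\delta^2+L\delta$ implies $Q\succeq\lambda I$, which we now assume.

Let $J=\nabla\psi(x)$ be the Jacobian and let $r(z)=\psi(z)-\psi(x)-J(z-x)$, so that $\|r\|\le\ell_0\delta^2/2$ on $\cB(x,\delta)$. The normal equations give $\sum_ie^i(u^i-\bar u)^\top=0$, that is,
\[
\delta(A-J)Q=W+\frac1N\sum_ir(x^i)(u^i-\bar u)^\top .
\]
Thus $\delta\|A-J\|\le(\|W\|+\ell_0\delta^2)/\lambda$. At any $z\in\cB(x,\delta)$, the $i$-th scenarios of $\cL^k$ and $\bar\cL$ differ by
\[
\omega^i+A(z-x^i)-\psi(z)-\epsilon^i=(A-J)(z-x^i)+r(x^i)-r(z).
\]
The norm of this vector is at most
\begin{equation}\label{eq:h}
h\coloneqq2\delta\|A-J\|+\ell_0\delta^2\le C(\delta^2+\|W\|).
\end{equation}
Hence $|\cL^k-\bar\cL|\le L_1h$ and $\|\nabla_y\cL^k-\nabla_y\bar\cL\|\le\ell_1h$ on $\cB(x,\delta)\times\cY$.

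\textbf{Part (i):} At $z=x$ and $z=x+s_k$, the maximum of $\cL^k(z,\cdot)$ is within $L_1h$ of $\bar\Phi(z)$. Using $\tilde y^k(z)$ lowers this value by an amount between $0$ and $\min\{\kappa_{ef}\delta^2,L_1D\}\le(\kappa_{ef}+L_1D)\sigma_k$. The function $\bar\Phi-\Phi$ has a $2L$-Lipschitz gradient, so its values at the two points differ by at most $\tau\delta+L\delta^2$. Therefore
\[
|p_k-a_k|\le(\kappa_{ef}+L_1D)\sigma_k+2L_1h+\tau\delta+L\delta^2 .
\]
By \eqref{eq:h}, this gives (i) when $\kappa_0$ and $C'$ are large enough.

\textbf{Part (ii):} Lemma~\ref{lem:smooth}(i) and \eqref{eq:inexact} give $\|\tilde y^k(x)-\bar y(x)\|\le\ell_1h/\mu+\kappa_{ef}\delta^2/L_1$. The vector $g_k$ is the average of $\nabla_1l+A^\top\nabla_3l$ at $(x,\tilde y^k(x))$ over the scenarios of $\cL^k$. The vector $\nabla\bar\Phi(x)$ is the average of $\nabla_1l+J^\top\nabla_3l$ at $(x,\bar y(x))$ over the scenarios of $\bar\cL$. Changing first $A$ to $J$ and then the arguments, we get
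\[
\|g_k-\nabla\Phi(x)\|\le\tau+L_1\|A-J\|+(1+L_0)\ell_1\Big(h+\frac{\ell_1h}\mu+\frac{\kappa_{ef}\delta^2}{L_1}\Big).
\]
Multiplying by $\delta\le\delta_{\max}$ and using \eqref{eq:h} gives (ii), again for large $\kappa_0$ and $C'$.
\end{proof}

\begin{prop}\label{prop:value}
There are $M_k$-small variables $\zeta_k$ such that $|\hat a_k-a_k|\le\epsilon_F\delta_k^2+\zeta_k$.
\end{prop}
\begin{proof}
Condition on everything that precedes the two value samples, so that $x_k$ and $x_k+s_k$ are fixed. By Lemma~\ref{lem:saa}, the exact maximum of each sample average differs from the corresponding value of $\Phi$ by an $M_k$-small amount. Let $\zeta_k$ be the sum of the two amounts. By \eqref{eq:inexact}, inexact maximization changes each value by at most $\epsilon_F\delta_k^2/3$.
\end{proof}

\begin{lem}\label{lem:test}
{\rm(i)} If iteration $k$ is successful and $\eta_1\eta_2\kappa_{dcp}\ge2\bar\delta\epsilon_F$, then $a_k\ge\epsilon_F\delta_k^2-\zeta_k$.

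{\rm(ii)} If iteration $k$ is successful and $\eta_2\kappa_{dcp}\ge\kappa_{ef}+2\kappa_0$, then $a_k\ge\delta_k^2-\xi_k$.

{\rm(iii)} There is a nonrandom $K$, independent of $k$, such that at every unsuccessful iteration
\[
\|\nabla\Phi(x_k)\|\le KH_k,\qquad\text{where }H_k\coloneqq\delta_k+(\xi_k+\zeta_k)/\delta_k .
\]
\end{lem}
\begin{proof}
At a successful iteration, \eqref{eq:descent} gives $p_k\ge\eta_2\kappa_{dcp}\sigma_k$. In case (i) we get $\hat a_k\ge\eta_1p_k\ge2\epsilon_F\delta_k^2$, and Proposition~\ref{prop:value} applies.

If $\xi_k\ge\delta_k^2+L\delta_k$, then (ii) and (iii), with any $K\ge1$, hold because $\Phi$ is $L$-Lipschitz. Otherwise Proposition~\ref{prop:model} is available. In case (ii) it gives $a_k\ge\kappa_0\sigma_k-\xi_k\ge\delta_k^2-\xi_k$. In case (iii), either $\|g_k\|<\eta_2\delta_k$, or $\hat a_k<\eta_1p_k$ and so
\[
(1-\eta_1)\kappa_{dcp}\|g_k\|\delta_k/\bar\delta\le(1-\eta_1)p_k<p_k-\hat a_k\le|p_k-a_k|+|\hat a_k-a_k| .
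\]
In both events the two propositions bound $\|g_k\|$ by a fixed multiple of $H_k$. Proposition~\ref{prop:model}(ii) does the same for $\|g_k-\nabla\Phi(x_k)\|$.
\end{proof}

We can now prove the main result. In condition (d), only one of the two sample sizes needs a large constant.

\begin{thm}\label{thm}
There is a problem constant $C_0$ with the following property. Suppose that
{\rm(a)} Assumptions~\ref{a1}--\ref{a4} hold;
{\rm(b)} $N_k,M_k\ge c\,\delta_k^{-4}$ for some constant $c>0$ and all $k$;
{\rm(c)} the inexact maximizers satisfy \eqref{eq:inexact};
{\rm(d)} at least one of the following holds:
\begin{itemize}
\item[\rm(d1)] $\eta_1\eta_2\kappa_{dcp}\ge2\bar\delta\epsilon_F$, and $M_k\ge C_0(1+\log\gamma)\,\epsilon_F^{-2}\delta_k^{-4}$ for all $k$;
\item[\rm(d2)] $\eta_2\kappa_{dcp}\ge\kappa_{ef}+2\kappa_0$, and $N_k\ge C_0(1+\log\gamma)\,\delta_k^{-4}$ for all $k$.
\end{itemize}
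Then Algorithm~\ref{alg} satisfies $\sum_k\E[\delta_k^2]<\infty$. Almost surely,
\[
\sum_{k=0}^\infty\delta_k^2<\infty,\qquad\lim_{k\to\infty}\|\nabla\Phi(x_k)\|=0,
\]
and every accumulation point of $\{x_k\}$ is a stationary point of $\Phi$.
\end{thm}
\begin{proof}
Fix $C\ge1$ such that \eqref{eq:small} holds for all $\xi_k$ and $\zeta_k$, and put $C_0=8C^2$.

\textbf{Step 1:} We bound the radii. Let $(\theta,Z_k,N)$ be $(\epsilon_F,\zeta_k,M_k)$ under (d1), and $(1,\xi_k,N_k)$ otherwise. Define
\[
t_k=\tfrac12\theta\delta_k^2,\qquad\Psi_k=\Phi(x_k)-\inf\Phi+\frac{t_k}{\gamma^2-\gamma^{-2}}\ge0 .
\]
Each $\Psi_k$ is bounded, since $\|x_k-x_0\|\le k\delta_{\max}$. At an unsuccessful iteration, $\Phi$ is unchanged and the last term falls by $t_k/(\gamma^2+1)$. At a successful one, the last term rises by at most $\gamma^2t_k/(\gamma^2+1)$, and $a_k\ge2t_k-Z_k$ by Lemma~\ref{lem:test}. So in both cases
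\[
\Psi_{k+1}-\Psi_k\le-\frac{t_k}{\gamma^2+1}+(Z_k-t_k)_+ .
\]
Condition (d) says that $Nt_k^2\ge2C^2(1+\log\gamma)$, and then \eqref{eq:moments} gives $\E[(Z_k-t_k)_+\mid\cF_{k-1}]\le t_k/(4\gamma^2)$. Hence $\E[\Psi_{k+1}]\le\E[\Psi_k]-\E[t_k]/(4\gamma^2)$. Summing over $k$ yields $\sum_k\E[\delta_k^2]\le8\gamma^2\Psi_0/\theta$.

\textbf{Step 2:} We bound the gradients. By (b) and \eqref{eq:moments},
\[
\E[H_k^2\mid\cF_{k-1}]\le3(1+2C^2/c)\,\delta_k^2 .
\]
By Step 1, $\sum_kH_k^2$ has finite expectation. Thus $\sum_k\delta_k^2\le\sum_kH_k^2<\infty$ almost surely. Fix such a sample path, and let $k$ be so large that $\gamma\delta_i\le\delta_{\max}$ for all $i\ge k$.

Let $j\ge k$ be the first unsuccessful iteration from $k$ on. It exists because the radii tend to zero. The iterations $k,\dots,j-1$ are successful, so $\delta_i=\gamma^{i-j}\delta_j$ for $k\le i\le j$, and
\[
\|x_k-x_j\|\le\sum_{i=k}^{j-1}\delta_i\le\frac{\delta_j}{\gamma-1}.
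\]
Lemma~\ref{lem:test}(iii), applied at iteration $j$, now gives
\[
\|\nabla\Phi(x_k)\|\le\|\nabla\Phi(x_j)\|+\frac{L\delta_j}{\gamma-1}\le\Big(K+\frac L{\gamma-1}\Big)\sup_{i\ge k}H_i\longrightarrow0 .
\]
The claim about accumulation points follows from the continuity of $\nabla\Phi$.
\end{proof}

\noindent\textbf{The hypotheses of \cite{GLL}.}
Besides (a) and (c), and some conditions that we do not need, \cite[Theorem~1]{GLL} assumes the following for some $\alpha,\beta\in(0,1)$. The sizes $N_k$ and $M_k$ are at least constant multiples of $(1-\alpha)^{-1}\delta_k^{-4}$ and $\epsilon_F^{-2}\delta_k^{-4}$,\footnote{The theorem there prints the maximum of the two value sample sizes. Its proof uses \cite[Proposition~2]{GLL}, which requires the bound for both, as we do.} and
\begin{equation}\label{eq:source}
\eta_2\ge\frac{6\kappa_{ef}}{\kappa_{dcp}(1-\eta_1)},\qquad
\epsilon_F\le\frac{\eta_1\eta_2\kappa_{dcp}}{4\delta_{\max}},\qquad
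\frac{(2\alpha-1)(2\beta-1)}{(1-\alpha)(1-\beta)}\ge\frac{\nu C_3}{(1-\nu)(\gamma-1)},
\end{equation}
where $\nu$ and $C_3$ are constants with $\nu C_3/(1-\nu)>\gamma^2$. The multiples and the model accuracy constant $\kappa_{ef}$ are left unspecified there, and we read them as sufficiently large constants. With $\kappa_{ef}\ge\kappa_0$, the first inequality in \eqref{eq:source} gives the first half of (d2). So (b) and (d2) hold once the multiple in $N_k$ is at least $C_0(1+\log\gamma)$, and Theorem~\ref{thm} applies.

The third inequality in \eqref{eq:source} lets us choose the multiples independently of $\gamma$. The proof in \cite{GLL} also requires the first half of (d1), in its Lemma~5(c); this follows from \eqref{eq:source} when $\delta_{\max}\ge1/2$. Given both first halves, either sample size may be used in (d). Now \eqref{eq:source} implies $(1-\alpha)(1-\beta)<1/\gamma$, so $\log\gamma\le2\max\{\log\frac1{1-\alpha},\log\frac1{1-\beta}\}$. Hence (d) holds whenever
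\[
N_k\ge\frac{2C_0}{1-\alpha}\,\delta_k^{-4}\qquad\text{and}\qquad
M_k\ge2C_0\Big(1+\log\frac1{1-\beta}\Big)\epsilon_F^{-2}\delta_k^{-4}.
\]
The factor in parentheses has the order of the squared normal quantile in the proof of \cite[Proposition~2]{GLL}. Thus the dependence of the sample sizes on $\alpha$ and $\beta$ is preserved as well.

\medskip
\noindent\textbf{Convergence of the iterates.}
The theorem in \cite{GLL} ends by saying that $\{x_k\}$ ``converges to the stationary point''. Theorem~\ref{thm} proves this in the usual trust region sense: the gradients vanish and all accumulation points are stationary. The existence of a stationary limit is false under the stated hypotheses. Take $n=m=d=1$, $\cY=[-1,1]$, $\psi=0$, $\tilde\epsilon=0$ and
\[
l(x,y,\omega)=\log(1+\exp x)+\cos y .
\]
Assumptions~\ref{a1}--\ref{a4} hold. Since $\Phi'(x-t)\ge\exp(-t)\Phi'(x)$ for $t\ge0$, the step $s_k=-\delta_k$ satisfies \eqref{eq:descent} with exact maximizers and $\kappa_{dcp}=1/2$. Yet $\Phi$ has no stationary point. A similar deterministic example appears in \cite[Section~3.3]{RB}.

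On the other hand, if some accumulation point $x^\star$ is an isolated stationary point, then $x_k\to x^\star$, by a classical argument of Ostrowski. Otherwise, since the steps tend to zero, the iterates would visit the annulus $\rho\le\|x-x^\star\|\le2\rho$ infinitely often for every small $\rho>0$, and each such annulus would contain a stationary point.

\medskip
\noindent\textbf{Existence of the trial step.}
Like \cite{GLL}, we have taken the existence of a step satisfying \eqref{eq:descent} as part of the algorithm. For $\kappa_{dcp}<1$ this can be avoided. Take $s_k=-\delta_kg_k/\|g_k\|$, or $s_k=0$ if $g_k=0$, and declare the iteration unsuccessful when \eqref{eq:descent} fails. In that event $p_k<\kappa_{dcp}\delta_k\|g_k\|$, and Taylor's formula for $\Phi$ gives
\[
(1-\kappa_{dcp})\delta_k\|g_k\|\le|p_k-a_k|+\delta_k\|g_k-\nabla\Phi(x_k)\|+L\delta_k^2/2 .
\]
Proposition~\ref{prop:model} does not use \eqref{eq:descent}, so Lemma~\ref{lem:test}(iii) and Theorem~\ref{thm} remain valid.

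\end{document}
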